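# A Square-root Barrier for Block-wise Splitting Methods in Multiple-block Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The block-wise alternating direction method of multipliers (ADMM) solves a linearly constrained separable convex model by sweeping over its $m$ blocks, with proximal coefficients that grow with $m$. We ask whether any method built from such sweeps can avoid a polynomial dependence on $m$. The blocks are black boxes that solve quadratically regularized subproblems, in parallel or in their given order; all other computation is unrestricted. For every $\delta>0$ and all large $m$, we construct feasibility problems with polylogarithmically many variables per block on which every such method, even a randomized one, needs $m^{1/2-\delta}$ sweeps to reduce the residual to $1/m$. The exponent is sharp. For feasible models with bounded data, a variant of a known interior-point scheme needs $\sqrt m$ sweeps, up to logarithmic factors and a polynomial in the block size. We also find the block size at which the polynomial dependence begins. Polylogarithmically many sweeps solve all such models with at most two variables per block, whereas three variables per block can force $m^{1/70}$ sweeps.

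**Math. classification.** 90C25, 90C06, 90C60.

**Keywords.** Convex programming, Splitting methods, Alternating direction method of multipliers, Jacobian decomposition, Iteration complexity, Lower bounds.

## 1. Introduction

This paper concerns the multiple-block convex model

$$\min\Big\{\sum_{i=1}^m\theta_i(x_i)\ \Big|\ \sum_{i=1}^mA_ix_i=b,\ x_i\in X_i,\ i=1,\dots,m\Big\},\tag{1.1}$$

where the functions $\theta_i:\mathbb R^{n_i}\to\mathbb R$ and the sets $X_i\subseteq\mathbb R^{n_i}$ are convex, $A_i\in\mathbb R^{l\times n_i}$ and $b\in\mathbb R^l$. We write $A=(A_1,\dots,A_m)$ and $n=\max_in_i$. The augmented Lagrangian function is

$$\mathcal L_\beta(x,\lambda)=\sum_{i=1}^m\theta_i(x_i)-\lambda^T(Ax-b)+\frac\beta2\|Ax-b\|^2 .$$

For $m\ge3$, the direct extension of the alternating direction method of multipliers (ADMM) may diverge [6]. He and Yuan [13] therefore divide the blocks into two groups, of sizes $m_1$ and $m_2$. The groups are updated one after the other, and then the multiplier is updated. Inside group $j$, the subproblems

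$$x_i^{k+1}=\arg\min_{x_i\in X_i}\Big\{\mathcal L_\beta(\dots,x_i,\dots,\lambda^k)+\frac{\tau_j\beta}2\|A_i(x_i-x_i^k)\|^2\Big\}\tag{1.2}$$

are solved in parallel. Convergence is proved for nonsingular $A_i^TA_i$ and $\tau_j>m_j-1$. Thus each function is handled on its own, but the steps become more cautious as $m$ grows. Remarks 3.3 and 3.4 of [13] discuss this cost and suggest looking for better groupings. Other authors have studied smaller proximal coefficients [12], adaptive ones [8, 19], mixtures of old and new iterates [24], and optimized reformulations [22].

We study the question behind these efforts: *how must the number of sweeps depend on $m$ if everything except the individual treatment of the blocks may be redesigned?* A single small block can be minimized to accuracy $\varepsilon$ with a number of calls logarithmic in $1/\varepsilon$. Dong et al. [9] showed that a sum of low-dimensional convex functions needs only about as many subgradient calls per summand, on average, when the next summand is selected adaptively. One may therefore hope that a sufficiently clever sweep method has only a logarithmic dependence on $m$.

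We settle this for the feasible, bounded models and the black-box sweeps defined in Section 2.1. Let $L$ be of the order of $\log(2mn(1+\|A\|)/\varepsilon)$.

- The smallest exponent $c$ for which $m^c(nL)^{O(1)}$ sweeps always suffice is $c=1/2$ (Theorems 4.2 and 5.2). The lower bound is our main result. It holds for randomized methods with unlimited computation between subproblems, and it already holds for polylogarithmic $n$.
- If $n\le2$, then $O(L^5)$ parallel sweeps suffice (Theorem 6.2). For $n=3$, no bound polynomial in $L$ is possible (Theorem A.1).

Known lower bounds for finite sums and distributed methods [1, 23] use components whose dimension is at least of the order of the number of rounds. Those for parallel first-order methods [5] use one high-dimensional function. They do not apply to small blocks. The bounds of [2] for low-dimensional linear programs concern exact solutions and give at most logarithmically many rounds. To our knowledge, no polynomial lower bound was known for small blocks at inverse-polynomial accuracy.

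Our construction uses two classical tools, pointer chasing [11, 21] and the codes of Kautz and Singleton [16]. Its new ingredient is a recursive convex encoding of $t$ successive table look-ups by little more than $t^2$ small blocks, with only polynomial amplification of errors. The matching upper bound is essentially the robust interior-point method of [17] with sampled barriers, a possibility discussed in [9]. We prove it so that both bounds are available in one model.

Section 2 fixes the model and collects two lemmas. The hard instances are built in Section 3 and analyzed in Section 4. Sections 5 and 6 present the two upper bounds, and Section 7 concludes. The example with three-variable blocks is in the appendix.

## 2. Preliminaries

### 2.1. Sweeps and approximate solutions

We assume throughout that $X_i\subseteq[-1,1]^{n_i}$ is compact, that $|\theta_i|\le1$ on $X_i$, and that (1.1) is feasible, with optimal value $\theta^*$. For $\varepsilon\in(0,1]$, an *$\varepsilon$-solution* is a point $x$ with

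$$x_i\in X_i\ \ (i=1,\dots,m),\qquad\sum_i\theta_i(x_i)\le\theta^*+\varepsilon,\qquad\|Ax-b\|\le\varepsilon .$$

A method is given $A$ and $b$. It learns about $(\theta_i,X_i)$ only through *calls*. A call specifies a strictly convex quadratic function $Q$ and returns

$$\bar x_i=\arg\min\{\theta_i(x_i)+Q(x_i)\mid x_i\in X_i\}\quad\text{and}\quad\theta_i(\bar x_i).\tag{2.1}$$

A *sweep* visits the blocks in the order $1,\dots,m$ and calls each at most once. The function $Q$ and the final output may depend in any way on random bits and on all previous answers. A sweep is *Jacobian* if all its calls are specified before any is answered, in which case the order is irrelevant. Our lower bounds hold for general sweeps, and our algorithms use only Jacobian ones.

### 2.2. A smoothed reformulation

Put $\rho=6mn(1+\|A\|)^2/\varepsilon^2$, $L=\ln\rho$, $W_i=[-1,1]^{n_i}$ and $W=\prod_iW_i$. Define

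$$g_i(w_i)=\min_{x_i\in X_i}\Big\{\theta_i(x_i)+\frac\rho2\|x_i-w_i\|^2\Big\},\quad\Phi(w)=\frac\rho2\|Aw-b\|^2,\quad P=\Phi+\sum_ig_i.\tag{2.2}$$

The function $g_i$ is convex and differentiable, and one call gives its value and gradient. On $2W$, all these functions and their gradients are bounded by $\rho^{O(1)}$.

**Lemma 2.1.** *We have $\min_WP\le\theta^*$. If $P(w)\le\theta^*+\varepsilon$, then the minimizers $x_i$ in (2.2) form an $\varepsilon$-solution.*

*Proof.* Evaluating $P$ at a solution of (1.1) gives the first assertion. For the second, we have $\sum_i\theta_i(x_i)\le P(w)$ and

$$\frac\rho2\big(\|x-w\|^2+\|Aw-b\|^2\big)\le2m+1\le3m .$$

Hence $\|Ax-b\|\le(1+\|A\|)\sqrt{6m/\rho}\le\varepsilon$. □

### 2.3. A lemma on pointer chasing

Let $V$ be a set with $N$ elements, and fix $v_0\in V$. Players $1,\dots,t$ hold independent, finitely valued random variables $Z_1,\dots,Z_t$. Each $Z_j$ determines a uniformly distributed map $\pi_j:V\to V$, called the *table of layer $j$*. Put $v_j=\pi_j(v_{j-1})$.

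In one *round*, the players speak in the order $t,t-1,\dots,1$. Each message is a function of the speaker's $Z_j$ and of the earlier messages. The next lemma is a version of the argument in [11, 21]. Mutual information is measured in nats.

**Lemma 2.2.** *Let $J$ be the mutual information between $(\pi_1,\dots,\pi_t)$ and the messages of $t-1$ rounds. Any function of these messages equals $v_t$ with probability at most*

$$\frac1N+t\sqrt{\frac{J+t\ln N}{2N}} .$$

*Proof.* Let $H_s$ consist of the messages of the first $s$ rounds and of $v_1,\dots,v_s$. Let $G_s$ consist of $H_{s-1}$ and the messages of players $t,\dots,s+1$ in round $s$.

Every entry of these records is a function of one $Z_j$ and of earlier entries. Hence the $Z_j$ remain independent given a record, and the conditional law of $Z_j$ changes only at the entries due to player $j$. In particular, $v_s$ has the same law given $G_s$ as given $H_{s-1}$. Likewise, $\pi_{s+1}$ has the same law given $H_s$ as given $G_s$.

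Let $\delta_s$ be the expected total variation distance between the law of $v_{s+1}$ given $H_s$ and the uniform law, so that $\delta_0=0$. Let $\Delta(G_s,v)\in[0,1]$ be the distance between the law of $\pi_{s+1}(v)$ given $G_s$ and the uniform law. Then

$$\delta_s=\mathbb E\,\Delta(G_s,v_s)\le\delta_{s-1}+\frac1N\sum_{v}\mathbb E\,\Delta(G_s,v)\le\delta_{s-1}+\sqrt{\frac{I(\pi_{s+1};G_s)}{2N}} .$$

The last step uses the inequalities of Pinsker and Jensen, and the independence of the entries of $\pi_{s+1}$. We have $I(\pi_{s+1};G_s)\le J+t\ln N$. Finally, a guess based on $H_{t-1}$ is correct with probability at most $1/N+\delta_{t-1}$. □

## 3. A family of hard instances of (1.1)

In this section we encode the computation of $v_t$ as a convex feasibility problem. Fix $\delta\in(0,1/2)$, let $m$ be large, and set

$$\ell=\lceil\log_2m\rceil,\quad V=\{0,1\}^{8\ell},\quad K=8\ell^2,\quad r=64K,\quad k=\ell^{\lceil1/\delta\rceil}.$$

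Choose a prime $p\in[kr,2kr]$ and put $D=krp$. Let $h$ be the largest integer with $2D^h\le m$, and let $t=k^h$.

As $m\to\infty$, the ratio $\ln k/\ln D$ tends to $1/2-1/(\lceil1/\delta\rceil+2)$, and $D^h=m^{1-o(1)}$. Thus, for large $m$,

$$2\le h<\ell,\qquad m^{1/2-\delta}+1\le t\le\sqrt m.\tag{3.1}$$

A *word* is an element $s$ of $V^{d+1}$, where $0\le d\le h$. It has at most $K$ bits. We read them as the coefficients of a polynomial $s(\cdot)$ over $\mathbb F_p$. Distinct words of equal length then agree at fewer than $K$ points.

Let $e(s)\in\{0,1\}^{\mathbb F_p\times\mathbb F_p}$ be the indicator vector of the graph of $s(\cdot)$. A *port* is a vector variable in $\mathbb R^{\mathbb F_p\times\mathbb F_p}$. We also fix distinct elements $\xi_{qc}\in\mathbb F_p$, for $1\le q\le k$ and $1\le c\le r$.

Take a complete $D$-ary tree of depth $h$. The children of a node are indexed by

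$$(q,c,a)\in\{1,\dots,k\}\times\{1,\dots,r\}\times\mathbb F_p .$$

The root is assigned the layers $1,\dots,t$. The interval assigned to a node is divided into $k$ equal consecutive parts, and the child $(q,c,a)$ receives the $q$-th part. Each leaf is thus assigned one layer.

---

**The instance defined by the tables $\pi_1,\dots,\pi_t$**

All $\theta_i$ are zero. Each node is a block. Its set $X_i$ is the convex hull of $0$ and the generators listed below.

**Leaves.** A leaf of layer $j$ has the ports $\mathrm{in}$ and $\mathrm{out}$. For each $u\in V^h$ and $w\in V$, it has the generator

$$\mathrm{in}=e(u,w),\qquad\mathrm{out}=e(u,\pi_j(w)).\tag{3.2}$$

**Inner nodes.** A node at depth $d<h$ has the ports $\mathrm{in}$, $\mathrm{out}$, $\mathrm{in}_{qca}$ and $\mathrm{out}_{qca}$. For each $u\in V^d$ and $w_0,\dots,w_k\in V$, writing $s=(u,w_0)$, it has the generator

$$\mathrm{in}=e(s),\quad\mathrm{out}=e(u,w_k),\quad(\mathrm{in}_{qca},\mathrm{out}_{qca})=\begin{cases}\big(e(s,w_{q-1}),\,e(s,w_q)\big)&\text{if }a=s(\xi_{qc}),\\(0,0)&\text{otherwise.}\end{cases}\tag{3.3}$$

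**Constraints.** The ports $\mathrm{in}_{qca}$ and $\mathrm{out}_{qca}$ of a node equal the ports $\mathrm{in}$ and $\mathrm{out}$ of its child $(q,c,a)$. At the root, $\mathrm{in}=e(v_0)$, and $\mathrm{out}$ equals the variable of one further block, whose set is $[0,1]^{p^2}$.

---

There are at most $2D^h$ blocks so far. We bring their number to $m$ by adding blocks $x_i\in[0,1]$ with constraints $x_i=0$. The leaves of layer $t$ are numbered first, then those of layer $t-1$, and so on; the other blocks come last.

Every coordinate occurs in exactly one equation. Every equation involves at most two coordinates, from different blocks. Therefore

$$A_i^TA_i=I,\qquad\|A\|\le\sqrt2,\qquad n\le(2D+2)p^2=(\log m)^{O(1/\delta)}.\tag{3.4}$$

Only the sets of the leaves depend on the tables.

The instance is feasible. Starting from the root, a node that receives $e(u,w_0)$ selects the generator in which $w_q$ is obtained from $w_{q-1}$ by applying the tables of the $q$-th part of its interval. A leaf that receives $e(u,w)$ selects (3.2). A node that receives $0$ selects $0$.

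**Remark 3.1.** A chain of $t$ leaves would also determine $v_t$. However, a small port can be written as a mixture of code vectors in many ways, so erroneous weight can corrupt some correct weight at each step. The resulting error bound is exponential in $t/p$.

In (3.3), the children that are used depend only on the input word $s$. Weight that enters with a wrong word therefore meets the correct weight in fewer than $K$ of its $kr$ children, whatever intermediate values it claims. Passing $s$ down as a prefix ensures that this weight is counted as wrong at both ports of those children.

## 4. Complexity analysis

We first show that an approximate solution reveals $v_t$, and then apply Lemma 2.2.

### 4.1. Propagation of errors

For a word $s$ and a port $z$, define the linear functional

$$E_s(z)=\frac1p\sum_{\xi\in\mathbb F_p}\ \sum_{a\ne s(\xi)}z(\xi,a).$$

Then $|E_s(z)-E_s(z')|\le p\|z-z'\|_\infty$. Put $\kappa=K/p\le1/(64k)$. If $z=\sum_{s'}\nu(s')e(s')$ for a nonnegative measure $\nu$ on the words of the same length as $s$, then

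$$(1-\kappa)\,\nu(s'\ne s)\le E_s(z)\le\nu(s'\ne s).\tag{4.1}$$

The key point of the following lemma is that the factor $1+1/k$ does not depend on the height of the node.

**Lemma 4.1.** *Let $x_i\in X_i$ for all $i$ and $\|Ax-b\|_\infty\le\varepsilon$. Consider a node at depth $h-g$, and let $f$ be the composition of its tables in increasing order of layers. For every word $s=(u,w)\in V^{h-g}\times V$,*

$$E_{(u,f(w))}(\mathrm{out})\le\Big(1+\frac1k\Big)E_s(\mathrm{in})+R_g,\tag{4.2}$$

*where $R_0=0$ and $R_g=8k(R_{g-1}+3p\varepsilon)$.*

*Proof.* We use induction on $g$. Write the variable of the node as a combination of its generators with nonnegative weights $\nu$. Let $\omega$ be the weight of the generators whose input word $s'$ differs from $s$. By (4.1),

$$\omega\le E_s(\mathrm{in})/(1-\kappa).\tag{4.3}$$

At a leaf, the left-hand side of (4.2) is at most $\omega$, which proves the case $g=0$.

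At an inner node, let $w_0=w,w_1,\dots,w_k=f(w)$ be the correct intermediate values. Denote those of a general generator by $w'_q$, and put

$$\mu_q=\nu(s'=s,\ w_q'\ne w_q),\qquad\varphi_{qc}=\nu\big(s'\ne s,\ s'(\xi_{qc})=s(\xi_{qc})\big).$$

We have $\mu_0=0$. Since the points $\xi_{qc}$ are distinct,

$$\sum_{q,c}\varphi_{qc}\le K\omega.\tag{4.4}$$

Consider the child $(q,c,a)$ with $a=s(\xi_{qc})$. At the port $\mathrm{in}_{qca}$, the words other than $(s,w_{q-1})$ have weight exactly $\mu_{q-1}+\varphi_{qc}$. At the port $\mathrm{out}_{qca}$, the words other than $(s,w_q)$ have weight exactly $\mu_q+\varphi_{qc}$.

Apply the induction hypothesis to this child and the word $(s,w_{q-1})$. Together with (4.1) and the residual bound, it gives

$$(1-\kappa)(\mu_q+\varphi_{qc})\le\Big(1+\frac1k\Big)(\mu_{q-1}+\varphi_{qc})+R',\qquad R'=R_{g-1}+3p\varepsilon .$$

Since $(1+1/k)/(1-\kappa)\le1+2/k$, we obtain

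$$\mu_q\le\Big(1+\frac2k\Big)\mu_{q-1}+\frac2k\varphi_{qc}+\frac{R'}{1-\kappa}.$$

We average over $c$ and iterate over $q$. Using (4.4), $r=64K$ and $(1+2/k)^k<7.4$, we get

$$\mu_k\le7.4\Big(\frac{2K}{kr}\,\omega+\frac{kR'}{1-\kappa}\Big)\le\frac\omega{4k}+R_g .$$

By (4.1), the left-hand side of (4.2) is at most $\omega+\mu_k$. The assertion follows from (4.3) and $(1+1/(4k))/(1-\kappa)\le1+1/k$. □

### 4.2. The lower bound

We can now prove the main result.

**Theorem 4.2.** *For every $\delta\in(0,1/2)$ there are constants $C$ and $m_0$ with the following property. Let $m\ge m_0$, and consider any method, possibly randomized, that makes at most $m^{1/2-\delta}$ sweeps. There is a feasible instance of (1.1), with polytopes $X_i\subseteq[0,1]^{n_i}$ and*

$$\theta_i\equiv0,\qquad n\le(\log m)^C,\qquad A_i^TA_i=I,\qquad\|A\|\le\sqrt2,$$

*on which the method returns a $(1/m)$-solution with probability at most $1/m$. This remains true if each block may be called $m$ times in succession at every visit.*

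*Proof.* We use the instances of Section 3 with independent uniform tables. Their properties are listed in (3.4).

First, a $(1/m)$-solution determines $v_t$. Put $\varepsilon=1/m\le D^{-h}$. At the root we have $E_{v_0}(\mathrm{in})\le p\varepsilon$. Lemma 4.1 and $h\ge2$ give

$$E_{v_t}(\mathrm{out})\le2p\varepsilon+R_h\le4p\varepsilon(8k)^h\le4p\Big(\frac8{rp}\Big)^h<\frac1{10}.$$

The generators of the root have total weight at least $1-\varepsilon$, because $\|\mathrm{in}-e(v_0)\|_\infty\le\varepsilon$. By (4.1), those with output word $v_t$ have weight at least $4/5$. Hence $E_v(\mathrm{out})>1/2$ for every $v\ne v_t$, and $v_t$ is the unique minimizer of $v\mapsto E_v(\mathrm{out})$.

Next, fix the random bits of the method and simulate each sweep by one round, with $Z_j=\pi_j$. Calls to blocks other than the leaves require no message.

By Carathéodory's theorem, the answer to a call at a leaf of layer $j$ lies in the convex hull of $0$ and $n+1$ generators. Player $j$ announces these generators, using at most $2K(n+1)$ bits. All players can then recover the answer exactly, as the unique minimizer of $Q$ over this smaller hull. The numbering of the blocks makes the players speak in the required order.

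By (3.1), there are at most $t-1$ rounds, and $J\le2K(n+1)tm^2\le m^3$ for large $m$. Since $N\ge m^8$ and $t\le\sqrt m$, Lemma 2.2 bounds the probability of success by $m^{-8}+m^{-2}\le1/m$. Averaging over the random bits, we find tables for which the assertion holds. □

**Remark 4.3.** Under any grouping, an iteration of any of the three algorithms in [13] takes two Jacobian sweeps. Theorem 4.2 therefore covers them with arbitrary adaptive groupings, penalty matrices, proximal terms, corrections and extrapolations, provided that the subproblems keep the form (2.1). It also covers the direct extension of ADMM in the given order. A scheme that processes $G$ parallel groups per iteration, in any order, needs more than $m^{1/2-\delta}/G$ iterations.

**Remark 4.4.** In our instances the coupling graph is a tree, apart from isolated blocks. Grouping by the parity of the depth gives $A_i^TA_{i'}=0$ for distinct blocks of a group. With this grouping, the exact block-wise ADMM splits without any proximal term, and it is still subject to the bound.

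The restriction to sweeps is essential, however. A method that chooses single blocks freely can visit the layers in increasing order and read off $v_1,\dots,v_t$.

## 5. A Jacobian scheme attaining the exponent 1/2

We now show that the exponent in Theorem 4.2 cannot be increased. The scheme follows the robust path-following method of [17], with the entropic barrier of [4]. The symbols introduced in this section and the later ones are local to their section.

### 5.1. Algorithm

For a convex body $\mathcal K\subset\mathbb R^d$ and $y\in\mathbb R^d$, let $c(y)$ and $\Sigma(y)$ be the mean and covariance of the density proportional to $\exp(y^Tz)$ on $\mathcal K$. We write $\|u\|_M=(u^TMu)^{1/2}$ and recall the following known facts.

**Lemma 5.1.** *Write $c=c(y)$ and $\Sigma=\Sigma(y)$.*

1. *We have $\|y\|_\Sigma^2\le d$, and $y^T(z-c)\le d$ for all $z\in\mathcal K$. If $\|z-c\|_{\Sigma^{-1}}<1$, then $z\in\mathcal K$.*
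2. *If $s=\|y'-y\|_\Sigma\le1/2$, then*
$$\|u\|_{\Sigma(y')^{-1}}\le(1+2s)\|u\|_{\Sigma^{-1}}\ \text{ for all }u,\qquad\|c(y')-c-\Sigma(y'-y)\|_{\Sigma^{-1}}\le2s^2 .$$
3. *Suppose that $\mathcal K$ contains a given ball of radius $1/2$ and lies in a given ball of radius $R$. With probability at least $1-\zeta$, one can find $\hat c$ and $\hat\Sigma$ such that*
$$\|\hat c-c\|_{\Sigma^{-1}}\le\eta,\qquad(1-\eta)\Sigma\preceq\hat\Sigma\preceq(1+\eta)\Sigma .$$
*The number of membership tests is polynomial in $d$, $1/\eta$ and $\ln(2+R+R\|y\|+1/\zeta)$.*

Parts 1 and 2 are standard consequences [20] of the $d$-self-concordance of the entropic barrier [4, 7]. Part 3 follows by taking empirical moments of samples produced by the algorithms of [15, 18].

We apply these facts to

$$\mathcal K_i=\{z_i=(w_i,s_i)\mid w_i\in W_i,\ g_i(w_i)\le s_i\le2\rho n+2\}.$$

Since $g_i\le2\rho n+1$ on $W_i$, this body contains a known ball of radius $1/2$. A membership test costs one call. Minimizing $P$ over $W$ amounts to minimizing the known convex quadratic function $F(z)=\Phi(w)+\sum_is_i$ over $\prod_i\mathcal K_i$. Put

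$$\nu=m(n+1),\quad r=\frac1{250},\quad\Lambda=\frac2r\ln(100m),\quad\alpha=\frac1\Lambda,\quad\eta=\frac\alpha{10},\quad\sigma=\frac{\alpha r}{\sqrt\nu}.$$

---

**Algorithm 1: Jacobian path following for (1.1)**

**Initialization:** Let $z_i$ be the estimate of $c_i(0)$. Take $\tau=\rho^{-O(1)}$ so small that $y=-\tau\nabla F(z)$ satisfies $\|y_i\|_{\Sigma_i(0)}\le\eta$ for all $i$.

While $\tau<2\nu/\varepsilon$, perform the following steps.

1. Estimate $\hat c_i$ and $\hat\Sigma_i$ at $y_i$, for all blocks in parallel.
2. Put $\hat u_i=z_i-\hat c_i$. Let $a\in\mathbb R^m$ be the unit vector with $a_i$ proportional to $\exp(\Lambda\|\hat u_i\|_{\hat\Sigma_i^{-1}})$.
3. Put $\tau^+=(1+\sigma)\tau$, and obtain the next iterate from the linear system
$$y^+=-\tau^+\nabla F(z^+),\qquad z_i^+-z_i-\hat\Sigma_i(y_i^+-y_i)=-\alpha a_i\hat u_i\quad(i=1,\dots,m).\tag{5.1}$$

Return the minimizers in (2.2) at the final $w$.

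---

The system (5.1) has a unique solution, because it is the optimality condition of a strongly convex quadratic problem.

### 5.2. Convergence analysis

**Theorem 5.2.** *Under the assumptions of Section 2.1, Algorithm 1 returns an $\varepsilon$-solution with probability at least $9/10$, using $\sqrt m\,(nL)^{O(1)}$ Jacobian sweeps.*

*Proof.* Suppose that all estimates succeed. Let

$$\gamma_i=\|z_i-c_i(y_i)\|_{\Sigma_i(y_i)^{-1}},\qquad p_i=\exp(\Lambda\gamma_i).$$

We show that the inequality

$$\sum_ip_i\le\exp(\Lambda r)=10^4m^2\tag{5.2}$$

is maintained. It implies $\gamma_i\le r$, and hence $z_i\in\mathcal K_i$. Initially, Lemma 5.1(2) gives $\gamma_i\le3\eta<r/2$, so (5.2) holds.

Consider one iteration. The estimate $\|\hat u_i\|_{\hat\Sigma_i^{-1}}$ differs from $\gamma_i$ by at most $2\eta$. Consequently $a_i\ge\frac23p_i/\|p\|$.

Put $q=y^+-(1+\sigma)y$ and $\hat\Sigma=\operatorname{diag}(\hat\Sigma_i)$. Convexity of $F$ gives $q^T(z^+-z)\le0$. Substituting (5.1) and using Lemma 5.1(1), we get

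$$\|q\|_{\hat\Sigma}\le\sigma\sqrt{(1+\eta)\nu}+\alpha(r+2\eta)\le2.2\,\alpha r .$$

Thus the numbers $d_i=\|y_i^+-y_i\|_{\Sigma_i(y_i)}$ satisfy $\|d\|\le4\alpha r$. By (5.1) and Lemma 5.1(2),

$$\gamma_i^+\le(1+2d_i)\big((1-\alpha a_i)\gamma_i+\alpha a_i\eta+\eta d_i+2d_i^2\big)\le\gamma_i+\Delta_i,$$

where $\Delta_i=-\alpha a_i(\gamma_i-\eta)+5rd_i$. Note that $\|\Delta\|\le2\alpha r$.

If every $\gamma_i$ is below $r/2$, then $\sum_ip_i^+\le100m^2\exp(2r)$, and (5.2) persists.

Otherwise $\|p\|^2\ge10^4m^2$. The blocks with $\gamma_i<r/4$ contribute at most $100m^2$ to $\|p\|^2$. Hence

$$\sum_ip_ia_i(\gamma_i-\eta)\ge\Big(0.99\cdot\frac r6-\eta\Big)\|p\|\ge\frac r{10}\|p\| .$$

Using $\exp(x)\le1+x+x^2$ for $|x|\le1$, we conclude that

$$\sum_ip_i^+-\sum_ip_i\le\Big(-\frac r{10}+20r^2+4r^2\Big)\|p\|\le0 .$$

This proves (5.2).

For every $z'\in\prod_i\mathcal K_i$, convexity and Lemma 5.1(1) give

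$$\tau\big(F(z)-F(z')\big)\le y^T(z'-z)\le2\nu .$$

At termination we therefore have $P(w)\le F(z)\le\theta^*+\varepsilon$, and Lemma 2.1 applies.

There are $O(\sqrt\nu L^2)$ iterations, and $\|y\|\le\rho^{O(1)}$ throughout. We take $\zeta=\rho^{-C}$ in Lemma 5.1(3), with a large constant $C$. Then all estimates succeed with probability at least $9/10$, and each iteration takes $(nL)^{O(1)}$ sweeps. □

## 6. A Jacobian scheme for blocks with at most two variables

For $n\le2$, the polynomial dependence on $m$ disappears. We approximate each block with a constant relative error and solve the resulting model exactly. Repeated approximation of the blocks was used for scalar blocks in [14], with bounds involving subdeterminants, and for submodular functions in [3].

### 6.1. Algorithm

Adding dummy coordinates, we assume that $n_i=2$. Put $\eta=1/8$ and $\zeta=\varepsilon/(4m)$. We maintain a point $w\in W$ and affine functions $a_i$ with $a_i\le g_i$ on $W_i$, and we write $\Psi=\Phi+\sum_ia_i$.

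---

**Algorithm 2: Jacobian relative approximation for (1.1) with $n\le2$**

**Initialization:** Set $w=0$ and $a_i\equiv-1$.

While $\Delta:=P(w)-\min_W\Psi$ exceeds $\varepsilon$, perform the following steps.

1. Let $h_i(x)=(g_i-a_i)(w_i+x)$. For all blocks in parallel, find a polyhedral convex function $\check h_i$ such that, for all $x\in W_i-w_i$,
$$0\le\check h_i(x)\le h_i(x),\qquad h_i\Big(\frac x{1+\eta}\Big)\le(1+\eta)\check h_i(x)+2\eta h_i(0)+\zeta.\tag{6.1}$$
2. Let $\bar w$ minimize $M(w')=\Psi(w')+\sum_i\check h_i(w_i'-w_i)$ over $W$.
3. Put $w^+=w+(\bar w-w)/(1+\eta)$ and
$$a_i^+(w_i')=a_i(\bar w_i)+\check h_i(\bar w_i-w_i)-\nabla_i\Phi(\bar w)^T(w_i'-\bar w_i).$$

Return the minimizers in (2.2) at the final $w$.

---

### 6.2. Convergence analysis

The dimension enters only through the following lemma.

**Lemma 6.1.** *Let $U$ be a translate of $[-1,1]^2$ containing $0$. Let $h:\mathbb R^2\to\mathbb R$ be convex, nonnegative on $U$, and $G$-Lipschitz within distance one of $U$, where $G$ and $h(0)$ are at most $\rho^{O(1)}$. A function $\check h$ satisfying (6.1) on $U$ can be found from $O(L^4)$ values and subgradients of $h$.*

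*Proof.* Put $\epsilon=\zeta/(2+2G)$. By the ellipsoid method [10], we find a value $\mu$ of $h$ on $U$ with $\mu\le\min_Uh+\epsilon$. We use the $O(L)$ levels $s=\mu+\epsilon(1+\eta)^j$, $j=0,1,\dots$, up to the first one above $h(0)+3G$. Every $x\in U$ has a level $s$ with

$$h(x)\le s\le(1+\eta)h(x)+2\epsilon.\tag{6.2}$$

Fix a level, and let $\sigma$ be the support function of $C=\{x\in U\mid h(x)\le s\}$. The set $C$ contains a disc of radius $\rho^{-O(1)}$. For $\|u\|_\infty=1$, the ellipsoid method thus gives a number $\tilde\sigma(u)\in[\sigma(u),\sigma(u)+\epsilon/10]$ after $O(L)$ evaluations.

Start with the four sides of the square $\|u\|_\infty=1$. Halve a segment with midpoint $u_0$ whenever two of the values of $\tilde\sigma$ at its ends and midpoint differ by more than $(\eta|\tilde\sigma(u_0)|+\epsilon)/4$.

Since $\sigma$ is $2$-Lipschitz along a side, the subdivision has depth $O(L)$. On a segment that is halved, the value of $\sigma$ at one end differs from $\sigma(u_0)$ by at least $\eta(|\sigma(u_0)|+\epsilon)/16$. Hence the function

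$$\operatorname{sign}(\sigma)\ln(1+|\sigma|/\epsilon)$$

varies by at least $\ln(1+\eta/16)$ on that segment. Its total variation along a side is $O(L)$, because $\sigma$ is convex and bounded there. So $O(L)$ segments are halved at each depth, and $O(L^2)$ in all.

For a convex function on a segment, the oscillation is at most twice the largest difference among its values at the ends and the midpoint. By the stopping rule, the oscillation of $\sigma$ on a final segment is thus at most $\eta|\sigma(u)|+\epsilon$, for every $u$ in that segment.

Let $Q\supseteq C$ be the polygon defined by the inequalities $u^Tx\le\tilde\sigma(u)$ at all subdivision points. Its support function satisfies

$$\sigma_Q(u)\le\max\{(1-\eta)\sigma(u),(1+\eta)\sigma(u)\}+2\epsilon\|u\|_\infty .$$

Therefore every vertex $z$ of $Q$ is within distance $2\epsilon$ of a point $\tau x$, where $x\in C$ and $|\tau-1|\le\eta$. Since $\tau/(1+\eta)\in[1-2\eta,1]$, convexity gives

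$$h\Big(\frac z{1+\eta}\Big)\le s+2\eta h(0)+2G\epsilon.\tag{6.3}$$

Evaluate $h$ at these points $z/(1+\eta)$, for all levels, and let $\hat h\ge h$ be the lower convex envelope of the values obtained. By (6.2), (6.3) and $C\subseteq Q$,

$$\hat h\Big(\frac x{1+\eta}\Big)\le(1+\eta)h(x)+2\eta h(0)+\zeta\qquad(x\in U).$$

Thus (6.1) holds for

$$\check h(x)=\frac1{1+\eta}\max\Big\{0,\ \hat h\Big(\frac x{1+\eta}\Big)-2\eta h(0)-\zeta\Big\}.$$

The total number of evaluations is $O(L)\cdot O(L^2)\cdot O(L)$. □

**Theorem 6.2.** *Under the assumptions of Section 2.1 and with $n\le2$, the deterministic Algorithm 2 returns an $\varepsilon$-solution after $O(L^5)$ Jacobian sweeps.*

*Proof.* The optimality condition for $\bar w$ gives $a_i^+\le a_i+\check h_i(\cdot-w_i)\le g_i$ on $W_i$. The gradient of $\Psi^+$ vanishes at $\bar w$, so $\min_W\Psi^+=M(\bar w)$.

Since $M(\bar w)\le P(w)$ and $\Psi(w)\le P(w)$, each of the quantities

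$$\Psi(w)-\Psi(\bar w),\qquad\sum_i\check h_i(\bar w_i-w_i),\qquad\sum_ih_i(0)$$

is at most $\Delta$. By the convexity of $\Psi$ and (6.1),

$$P(w^+)\le M(\bar w)+4\eta\Delta+m\zeta .$$

This means that $\Delta^+\le\Delta/2+\varepsilon/4$. Initially $\Delta\le\rho^{O(1)}$, so the algorithm stops after $O(L)$ iterations. At that point $P(w)\le\min_WP+\varepsilon$, and Lemma 2.1 applies.

The slopes of the $a_i$ are bounded by $\max_W\|\nabla\Phi\|\le\rho^{O(1)}$, and $h_i(0)\le\Delta$. By Lemma 6.1, each iteration takes $O(L^4)$ sweeps. □

## 7. Conclusions

We have determined the worst-case exponent of $m$ in the number of sweeps needed to solve a feasible, bounded model (1.1) with black-box blocks. Up to factors polynomial in the block size and in $L$, it is $1/2$. No choice of grouping, regularization or correction in a block-wise ADMM can lower it. The dependence on $m$ can be made polylogarithmic for blocks with at most two variables, and the appendix shows that it cannot for blocks with three.

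Our bounds count sweeps only. The two algorithms use substantial central computation, and we make no claim about their practical speed. The lower bounds do not concern models whose blocks are given explicitly. The exact exponent for a fixed block size $n\ge3$ remains open; it lies between $1/70$ and $1/2$.

## Appendix A. A hard example with three-variable blocks

We show that Theorem 6.2 does not extend to $n=3$. The exponent has not been optimized.

**Theorem A.1.** *Let $m$ be sufficiently large, and consider any method, possibly randomized, that makes at most $m^{1/70}$ sweeps. There is a feasible instance of (1.1) with $\theta_i\equiv0$, $n\le3$, polytopes $X_i\subseteq[0,1]^{n_i}$, nonsingular $A_i^TA_i$ and $\|A\|\le3m$, on which the method returns a $(1/m)$-solution with probability at most $1/10$.*

*Proof.* Put $t=\lfloor m^{1/68}\rfloor$ and $B=t^6$. Choose a prime $p\in[t^{27},2t^{27}]$, and let $\gamma=\sqrt{t/p}$. Let $V=\{1,\dots,B\}\times\mathbb F_p$, so that $N=Bp$. We give the elements of $V$ distinct binary labels of length $\ell=\lceil\log_2N\rceil$. For large $m$, we have $\gamma p\ge t^{14}\ge8t\ell B^2$.

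*The random data.* Draw independent uniform tables $\pi_1,\dots,\pi_t$. A *test* is a tuple $e=(j,v,q,\omega)$, where $j$ is a layer, $v\in V$, $1\le q\le\ell$ and $\omega\in\{0,1\}$. It is *true* if the $q$-th bit of the label of $\pi_j(v)$ equals $\omega$.

Given the tables, we mark each pair $(e,c)$, $c\in\mathbb F_p$, independently. The probability of a mark is $1/2+\gamma$ if $e$ is true and $1/2-\gamma$ otherwise. Let $Z_j$ consist of $\pi_j$ and the marks of layer $j$.

Call the data *good* if every true test has at least $p/2$ marks and every false test has at most $(1-\gamma)p/2$. By Hoeffding's inequality, the data are good with probability at least $1-2tN\ell\exp(-t/2)=1-o(1)$.

*The instance.* We use scalar blocks $f_j(v,v')\in[0,1]$, constrained to form a unit flow starting at $v_0$:

$$\sum_{v'}f_1(v,v')=\mathbf 1_{v=v_0},\qquad\sum_{v'}f_{j+1}(v,v')=\sum_{v''}f_j(v'',v).$$

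For a test $e=(j,v,q,\omega)$, let $f_e$ denote the sum of $f_j(v,v')$ over those $v'$ whose $q$-th bit is $\omega$. We add scalar blocks $y_{ec},y'_{ec}\in[0,1]$ with the constraints

$$y_{ec}+y'_{ec}=f_e,\qquad\sum_c(y_{ec}-y'_{ec})=0.\tag{A.1}$$

Let $\chi(s)=(1,\,s/(2B),\,s^2/(4B^2))$. For each $(j,q,\omega)$ and each $(c,a)\in\mathbb F_p^2$, consider the tests $e_u=(j,(u,a-cu),q,\omega)$, $1\le u\le B$. We add a block $x\in\mathbb R^3$ with the constraint

$$x=\sum_{u=1}^By_{e_uc}\,\chi(2u-1).\tag{A.2}$$

Its set is $X=\operatorname{conv}(\{0\}\cup\chi(T))$. Here $T$ consists of the even integers in $[0,2B]$ and of those $2u-1$ for which $(e_u,c)$ is marked. Each variable $y_{ec}$ occurs in exactly one of the relations (A.2), and two distinct tests occur together in at most one.

There are between $tN^2$ and $t^{68}$ blocks, and we pad as in Section 3. The matrix $A$ has at most $3m$ rows and $3m$ columns, with entries in $[-1,1]$, and each $A_i$ has full column rank. The three-variable blocks are numbered first, in decreasing order of their layers.

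Good data give a feasible instance. Indeed, we send the flow along $v_0,\dots,v_t$. For each test with $f_e=1$, we spread the amount $p/2$ evenly over its marked variables $y_{ec}$.

*An approximate solution determines $v_t$.* Let the data be good, and let the residual be at most $\varepsilon=1/m$. Let $S_j$ be the flow of layer $j$ that leaves vertices other than $v_{j-1}$. Let $U_j$ be the flow of layer $j$ that enters vertices other than $v_j$. With $U_0=0$, we have $S_j\le U_{j-1}+N\varepsilon$.

Take a false test $e=(j,v_{j-1},q,\omega)$. By (A.1), its unmarked variables $y_{ec}$ have sum at least $\gamma pf_e/2-2p\varepsilon$.

Suppose that such a variable multiplies $\chi(s_0)$ in (A.2), so that $s_0\notin T$. The linear functional that maps $\chi(s)$ to $(s-s_0)^2-1$ is nonnegative on $X$. Its coefficients have absolute sum at most $16B^2$. Applying it to (A.2) gives

$$y_{ec}\le4B^2\sum_{u:\,e_u\ne e}y_{e_uc}+16B^2\varepsilon .$$

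We sum over the unmarked $c$. Each other test $e'$ occurs at most once, and $y_{e'c}\le f_{e'}+\varepsilon$. Hence

$$\frac{\gamma p}2f_e\le4B^2(S_j+2N\varepsilon),\qquad\text{so that}\qquad f_e\le\frac{S_j+2N\varepsilon}{t\ell}.$$

Any flow from $v_{j-1}$ to a vertex other than $v_j$ is counted by one of these $\ell$ false tests. Therefore

$$U_j\le S_j+\frac{S_j+2N\varepsilon}t\le\Big(1+\frac1t\Big)U_{j-1}+4N\varepsilon .$$

It follows that $U_t\le11tN\varepsilon\le11/N$. The total flow of layer $t$ is at least $1-tN\varepsilon\ge1-1/N$. Thus $v_t$ is the vertex with the largest inflow in the last layer.

*A call reveals little.* A linear function can be minimized over $X$ by inspecting at most one mark. Indeed, a quadratic polynomial attains its minimum over $T$ at $0$, at $2B$, or between the two consecutive even integers that enclose its vertex.

Now consider a call with the quadratic function $Q$, its conjugate $Q^*$, and the answer $\bar x$. The vector $\nabla Q(\bar x)$ determines $\bar x$, and it minimizes the strictly convex function

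$$\psi(z)=Q^*(z)-\min_{x\in X}z^Tx .$$

By Carathéodory's theorem, $\bar x$ minimizes $Q$ over the hull of at most four potential vertices of $X$. So $\nabla Q(\bar x)$ belongs to a list of at most $(2B+2)^4$ points that does not depend on the marks.

Evaluate $\psi$ and a subgradient $g$ at a centerpoint $z$ of the list. The closed half-space $g^T(z'-z)\ge0$ contains at least a quarter of the list, and all its points other than $z$ are worse than $z$. We delete the listed points in this half-space and repeat. After $O(\log B)$ steps the list is empty, and the best evaluated point is $\nabla Q(\bar x)$. Hence a call can be simulated exactly by inspecting $O(\log B)$ marks.

Fix the random bits of the method, and let the players announce the inspected marks. Given the tables and the past, a newly inspected mark has the Bernoulli law with parameter $1/2\pm\gamma$. Its relative entropy from a fair coin is at most $4\gamma^2$. There are $2t\ell p^2$ three-variable blocks and at most $t-1$ sweeps. The chain rule therefore gives

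$$J=O(t^2\ell p^2\gamma^2\log B)=O(t^3p\log^2t).$$

Since $N=t^6p$, Lemma 2.2 shows that $v_t$ is found with probability $O(t^{-1/2}\log t)=o(1)$. The data are good with probability $1-o(1)$. Averaging over the random bits, we obtain good data on which the method succeeds with probability at most $1/10$. □
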